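# Exponentially long Kremers–Talman paths from every starting point off a single ray

Claude

*Autonomous unpublished manuscript*

The pivoting algorithm of Kremers and Talman for the linear complementarity problem can be started at any nonnegative vector. We ask whether every problem has a region of starting points from which the algorithm is fast. The answer is negative, already for nonsymmetric positive definite matrices. For every large odd $n$ we construct such a problem in $n$ variables on which the algorithm needs $2^{\Omega(n)}$ pivot steps from every starting point that is not a multiple of the solution, for every admissible value of its parameter. For large even $n$ and one fixed value of the parameter, only the solution itself has to be excluded. The bounds are in terms of the dimension, not the encoding length.

*Key words:* Linear complementarity problem, pivoting algorithm, starting point, exponential lower bound.

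## 1. Introduction

Given an $n\times n$ matrix $M$ and an $n$-vector $q$, the *linear complementarity problem* LCP$(q,M)$ asks for a solution of

$$w=Mz+q,\qquad w^{\mathrm T}z=0,\qquad w\ge 0,\qquad z\ge 0. \tag{1.1}$$

In this paper $M$ is *positive definite*, meaning that $z^{\mathrm T}Mz>0$ for $z\ne0$. Symmetry is not assumed. The problem then has exactly one solution $z^*$.

Lemke's algorithm [10] starts at the origin. Talman and Van der Heyden [15] and Kremers and Talman [9] gave algorithms that accept any starting point $z^0\ge0$. The algorithm in [9] has one further parameter, a number $a$ exceeding the sum of the components of $z^0$. Its authors observe that Murty's example [12], which costs Lemke's algorithm $2^n-1$ steps, is solved in one step from a suitable $z^0$. They also expect a start near the solution typically to give a short run. This raises the question whether every problem has an open set of good starting points, near the solution or anywhere else.

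The examples of Murty [12] and Fathi [6] do not answer this question, since they exhibit one long path. Morris [11] and Savani and von Stengel [13] obtained long complementary paths for each of finitely many initial labels. Closest to our question are results on the shadow simplex method. Black [2] made all shadow paths from a given vertex exponentially long. Black and Xue [3] constructed a regular triangulation on $O(d^2)$ points in dimension $d$, and a point from which every ray meets $2^{d-1}$ simplices.

We also have to treat all rays from a point, but our polytope must be a simplex and our matrix positive definite. Writing a polytope as a section of a simplex does not suffice, because it creates new directions and these must give long paths too. In odd dimension a degree argument even shows that some direction always gives a short path.

We prove that for every large odd $n$ there is a positive definite problem on which the algorithm takes $2^{\Omega(n)}$ steps for all $z^0$ off the ray through $z^*$ and all admissible $a$. This includes starting points arbitrarily close to $z^*$, and no nondegeneracy assumption is made. For large even $n$ and $a=1$ we obtain the same bound for all admissible $z^0\ne z^*$. One ingredient, doubling a number of oscillations by adding a constant number of inequalities, goes back to Klee and Minty [8] and resembles the folding of Ben-Tal and Nemirovski [1]. Refining a normal fan by shallow cuts is also the tool of [2].

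Section 2 describes the path and its analogue on a general polytope. Section 3 studies these paths under polarity, sections and projections. Section 4 constructs a polytope with few facets on which all paths are long. Section 5 converts it into a simplex and proves the lower bound. Section 6 gives examples of short paths, which explain the exceptional starting points and the need for a nonsymmetric matrix.

## 2. The path of the algorithm

Let $e$ denote a vector of ones and $e(l)$ the $l$th unit vector. Put $g(z)=-Mz-q$ and $\Delta_a=\{z\ge0\mid e^{\mathrm T}z\le a\}$. A point $z$ of a convex set is a *stationary point* of $g$ on that set if $g(z)$ lies in the normal cone at $z$.

Given $z^0\ge0$ and $a>e^{\mathrm T}z^0$, the algorithm traces the stationary points of $g$ on $\mathscr H(t)\cap\mathbb R^n_+$, where

$$\mathscr H(t)=(1-t)z^0+t\Delta_a,\qquad t\ge0. \tag{2.1}$$

In each pivot step the pair $(t,z)$ moves along a line segment [9, Sections 2 and 3]. Since $M$ is positive definite, the stationary point $z(t)$ is unique, continuous and piecewise affine in $t$; see [5] for these standard facts. The sets (2.1) increase with $t$, so $z(t)$ stays at $z^*$ once it gets there.

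By the *number of pieces* of a curve we mean the least number of intervals that cover its domain and on each of which it is affine.

**Definition 2.1.** The *length* $\ell(z^0,a)$ is the number of pieces of $z(t)$ up to the first $t$ with $z(t)=z^*$.

The algorithm makes at least $\ell(z^0,a)$ pivot steps, however degeneracy is resolved.

We need similar paths on other polytopes. A *body* is a polytope in a Euclidean space with the origin in its interior. Its normal cone at $x$ is $N_K(x)$.

**Definition 2.2.** Let $K$ be a body, $A$ positive definite and $u\neq0$. The *path* $x(s)$ and the *force* $f(s)$ of $(K,A,u)$ are defined for $s\ge0$ by

$$x(s)\in K,\qquad f(s)=A(su-x(s))\in N_K(x(s)). \tag{2.2}$$

The body $K$ is *$R$-hard* if there is a positive definite $A$ such that for every $u\neq0$ the path has at least $R$ pieces.

Hardness is preserved by a linear isomorphism $T$, with $A$ replaced by $T^{-\mathrm T}AT^{-1}$. We shall often use the following test. A bounded sequence $x^m$ converges to $x(s)$ if

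$$\operatorname{dist}(x^m,K)\to0,\qquad \limsup\,\langle A(su-x^m),\,x(s)-x^m\rangle\le0. \tag{2.3}$$

Indeed, adding $\langle f(s),x^m-x(s)\rangle\le o(1)$ gives $\langle A(x(s)-x^m),x(s)-x^m\rangle\le o(1)$. In particular, path and force depend continuously on $(K,A,u)$. Convergence of curves always means uniform convergence on bounded intervals.

**Definition 2.3.** A property of continuous curves on $[0,\infty)$ is *stable* if it is unaffected by positive scaling of the curve or its parameter, and if it holds for all but finitely many terms of a convergent sequence whenever it holds for the limit.

Having at least $R$ pieces is stable, as one sees by passing to a subsequence with convergent breakpoints. A plane curve *turns by more than $\beta$* if on some compact interval it is nonzero and its argument changes by more than $\beta$ in absolute value. This property is also stable.

## 3. Polars, sections and projections

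The polar of $K$ is $K^\circ=\{y\mid\langle x,y\rangle\le1\text{ for all }x\in K\}$. Passing to the polar interchanges path and force.

**Lemma 3.1.** *If $K$ is $R$-hard, then so is $K^\circ$.*

**Proof.** Let $s_1=\max\{s\mid su\in K\}$. The first piece of the path is $[0,s_1]$. For $s>s_1$ we have $f\ne0$ and $\lambda=\langle f,x\rangle>0$. Then $f/\lambda\in K^\circ$ and

$$A^{-1}\big((s/\lambda)Au-f/\lambda\big)=x/\lambda\in N_{K^\circ}(f/\lambda).$$

So $f/\lambda$ and $x/\lambda$ are the path and force of $(K^\circ,A^{-1},Au)$ at time $s/\lambda$. Repeating the construction returns $(s,x,f)$. Hence $s\mapsto s/\lambda$ is a homeomorphism between the two time intervals that follow the first pieces.

On an open interval where $x$ is affine, $x$ stays in the relative interior of one face. Thus $\lambda=\langle f(s),x(s_0)\rangle$ for any fixed $s_0$ in the interval, and $(\lambda,s,f)$ is affine in $s$. The points $(s/\lambda,f/\lambda)$ therefore lie on a line. By symmetry the two paths have equally many pieces. □

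Now let $K\subset X\times Y$ be a body. Let $K_X=\{x\mid(x,0)\in K\}$ be its section and $K_Y$ its projection on $Y$. Take $A$ and $A'$ positive definite on $X$ and $Y$, and a linear map $B:Y\to X$. The matrix

$$A_L=\begin{pmatrix}A&L^{1/3}BA'\\0&LA'\end{pmatrix}$$

is positive definite for large $L$. Write $(x,y)$ and $(f_X,f_Y)$ for the path and force of $(K,A_L,u)$.

**Lemma 3.2.** *Let $L\to\infty$ and $u\to\bar u=(\bar u_X,\bar u_Y)\ne0$ along a sequence.*

(i) *If $\bar u_Y\ne0$, then $y\to\bar y$ and $L^{-1/3}f_X\to B\bar f$, where $\bar y,\bar f$ are the path and force of $(K_Y,A',\bar u_Y)$.*

(ii) *If $\bar u_Y=0$, then $x\to\bar x$ and $f_X\to\bar f$, where $\bar x,\bar f$ are the path and force of $(K_X,A,\bar u_X)$.*

**Proof.** Let $s$ be bounded and put $d=su_Y-y$. Then $f_X=A(su_X-x)+L^{1/3}BA'd$ and $f_Y=LA'd$.

In case (i), test the normal cone condition against a point of $K$ projecting to $\bar y$, and divide by $L$. This gives $\langle A'd,\bar y-y\rangle\le o(1)$, and both claims follow from (2.3).

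In case (ii) there are points $(x',su_Y)\in K$ with $x'\to\bar x$, because the origin is interior. Testing against them gives

$$\langle f_X,x'-x\rangle+L\langle A'd,d\rangle\le0.$$

Thus $L|d|^2=O(1+L^{1/3}|d|)$, so $|d|=O(L^{-1/2})$. It follows that $y\to0$ and $f_X=A(su_X-x)+o(1)$. The same inequality now verifies (2.3) for $x$. □

**Lemma 3.3.** *If $K_X$ and $K_Y$ are $R$-hard, then so is $K$.*

**Proof.** Take the corresponding matrices $A,A'$, and $B=0$. Suppose that for arbitrarily large $L$ some unit vector $u$ gives fewer than $R$ pieces. Along a convergent subsequence, Lemma 3.2 yields a path on $K_X$ or $K_Y$ with fewer than $R$ pieces, a contradiction. □

The map $B$ lets us add directions whose projection is not hard, two at a time. A plane body is *$\gamma$-round* if, in suitable linear coordinates, it lies between the discs of radii $\gamma$ and $1$ about the origin.

**Lemma 3.4.** *Let $Q$ be $\gamma$-round and $0<\beta<\gamma$. In those coordinates there is a positive definite matrix for which every force on $Q$ turns by more than $\beta$ radians.*

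**Proof.** Take the rotation through a right angle plus $(\gamma-\beta)$ times the identity. Let $|u|=1$ and $s_1=\max\{s\mid su\in Q\}\le1$. The force is nonzero for all $s>s_1$. Just after $s_1$ it equals $(s-s_1)f_1$ with $f_1\in N_Q(s_1u)$, and $\langle f_1,s_1u\rangle\ge\gamma|f_1|$. So the cosine of the angle between $f$ and $u$ starts at a value of at least $\gamma$. As $s\to\infty$ it tends to a value below $\gamma-\beta$. □

**Lemma 3.5.** *Let $K\subset X\times Y_1\times\dots\times Y_r$ be a body with $\dim Y_j=2$. Let $K_j$ be its section with $X\times Y_1\times\dots\times Y_j$, and suppose that for $j\ge1$ the projection of $K_j$ on $Y_j$ is $\gamma$-round. Let $0<\beta<\gamma$, let $B:\mathbb R^2\to X$ be linear, and let $\mathscr P$ be a stable property such that*

(i) *for some positive definite matrix, every force on $K_0$ has $\mathscr P$;*

(ii) *$B\varphi$ has $\mathscr P$ whenever $\varphi$ turns by more than $\beta$.*

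*Then for some positive definite matrix the $X$-component of every force on $K$ has $\mathscr P$.*

**Proof.** Suppose $A$ has been found for $K_{j-1}$. Choose coordinates and a matrix $A'$ on $Y_j$ by Lemma 3.4. Form $A_L$, with $B$ extended by zero components. If $A_L$ failed for arbitrarily large $L$, we could take a convergent sequence of unit vectors $u$ for which it fails. In both cases of Lemma 3.2, a positive multiple of the $X$-component of the force converges to a curve having $\mathscr P$. This contradicts stability. □

## 4. A polytope with only long paths

Fix outer normals for the facets of a simple polytope. Every vector $f$ is uniquely a nonnegative combination of normals of facets having a common point. The coefficient $\lambda_F(f)$ is the *multiplier* of the facet $F$. It is continuous in $f$, and when it is positive every maximizer of $f$ lies in $F$.

A curve *alternates $R$ times* if there are two disjoint facets and times $s_1<\dots<s_R$ at which their multipliers are positive in turn. This property is stable. The whole section is devoted to the proof of the next theorem.

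**Theorem 4.1.** *For every $k\ge1$ there is a simple body $H$ of even dimension, with $O(k)$ facets, lying between the balls of radii $1/2$ and $O(k)$ about the origin, with the following properties.*

(i) *For some positive definite matrix, every force on $H$ alternates $2^k$ times.*

(ii) *There is a linear map $B$ from $\mathbb R^2$ to the space of $H$ such that $B\varphi$ alternates $\lfloor\beta2^{k-1}\rfloor$ times whenever $\varphi$ turns by more than $\beta$, where $0<\beta\le\pi/360$.*

### 4.1. The polytope before cutting

Let $\nu_i$, $i\in\mathbb Z_{360}$, be the unit vector of argument $i$ degrees, and put $\rho_i(x)=1-\langle\nu_i,x\rangle$. Let $\kappa$ be the least power of $3$ with $\kappa\ge2k+4$. Define

$$D=\{x\in\mathbb R^2\mid\rho_i(x)\ge0\text{ for all }i\},\qquad S=\{y\in\mathbb R^\kappa\mid e^{\mathrm T}y=0,\ y\le e\}.$$

We regard $S$ as a body in the hyperplane $e^{\mathrm T}y=0$.

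**Lemma 4.2.** *For every $r$ there is a positive definite matrix for which the $D$-component of every force on $D\times S^r$ turns by more than $20^\circ$.*

**Proof.** Identify the coordinates of each copy of $S$ with the leaves of a complete ternary tree. To an internal node assign the plane of vectors that are supported below it, are constant on each of its three subtrees, and have sum zero. These planes decompose the space of $S^r$. Order them with each node after its descendants.

Averaging over the three subtrees shows that each projection in Lemma 3.5 is an equilateral triangle centred at the origin. It is therefore $\frac12$-round, as is $D$ after scaling. Since $20^\circ$ is less than $\frac12$ radian, Lemmas 3.4 and 3.5 apply with $B$ the identity. □

Let $C=D\times S$. Let $E$ be the product of $D$ with one copy of $S$ for each pair $(i,j)\in\mathbb Z_{360}\times3\mathbb Z_{360}$. Let $A_C$ and $A_E$ be matrices given by Lemma 4.2. With $v=(x,(y_{ij}))$ and $h_i=(x_i,y_i)$, define

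$$P=\{(v,h)\mid v\in E,\ h_i\in\rho_i(x)C\text{ for all }i\in\mathbb Z_{360}\}.$$

This body has even dimension and lies between balls of radii $1/\sqrt2$ and $O(k)$. It is given by the $O(k)$ inequalities

$$\begin{aligned}
F(i,j):&\quad\langle\nu_j,x_i\rangle+\langle\nu_i,x\rangle\le1&&(j\in\mathbb Z_{360}),\\
G(i,l):&\quad y_{il}+\langle\nu_i,x\rangle\le1&&(1\le l\le\kappa),\\
G(i,j,l):&\quad y_{ijl}\le1&&(j\in3\mathbb Z_{360},\ 1\le l\le\kappa).
\end{aligned}$$

Let $P_\delta$ be obtained by raising the right-hand side of each $F(i,j)$ to $1+\delta$, where $\delta>0$. The active sets of $P_\delta$ are formed by the following independent choices:

- all $G(i,l)$ for at most two consecutive $i$, namely those with $\rho_i(x)=0$, and a proper subset of the $G(i,l)$ for every other $i$;
- at most two consecutive $F(i,j)$ for each $i$;
- a proper subset of the $G(i,j,l)$ for each $(i,j)$.

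The corresponding normals are linearly independent. So $P_\delta$ is simple, and its multipliers do not depend on $\delta$. Writing $f[x]$, $f[h_i]$ and so on for the components of $f$, we read off three facts.

(M1) The multiplier of $F(i,j)$ is the coefficient of $\nu_j$ when $f[x_i]$ is written as a nonnegative combination of two consecutive normals of $D$.

(M2) The multiplier of $G(i,j,l)$ is the $l$th entry of $f[y_{ij}]$ minus its least entry.

(M3) Let $i'=i\pm1$ and $\alpha,\eta\ge0$. If $f[h]=0$ and $f[x]=\alpha(\nu_i+\eta\nu_{i'})$, then every $G(i,l)$ has multiplier $\alpha/\kappa$ and every $G(i',l)$ has multiplier $\alpha\eta/\kappa$.

### 4.2. The cuts

Suppose two facets of a simple polytope meet and have multipliers $\mu$ and $\omega$. Cut off their intersection by a sufficiently shallow cut whose normal is the sum of their normals. The result is simple, and its normal fan is a stellar subdivision of the old one [4]. The two facets become disjoint, with multipliers $(\mu-\omega)^+$ and $(\omega-\mu)^+$. The new facet has multiplier $\min\{\mu,\omega\}$, and all other multipliers are unchanged. We may also scale any multiplier by rescaling its normal.

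A *chain* consists of facets $F_0,\dots,F_{k+1}$ with a common point and positive factors $\theta_1,\dots,\theta_{k+1}$. Put $\mu_0=\lambda_{F_0}$ and $\omega_m=\theta_m\lambda_{F_m}$. For $m=1,\dots,k$, cut between the facet carrying $\mu_{m-1}$ and $F_m$, and then between the new facet and $F_m$. After scaling, the second new facet has multiplier

$$\mu_m=2\min\{\mu_{m-1},(\omega_m-\mu_{m-1})^+\}. \tag{4.1}$$

Finally cut between the facet carrying $\mu_k$ and $F_{k+1}$. In each cut the two facets do meet, since both multipliers are positive when $\mu_0=1$ and $\omega_m=2\mu_{m-1}$ for all $m$.

These $2k+1$ cuts leave two disjoint facets with multipliers $\sigma^+$ and $(-\sigma)^+$, where $\sigma=\mu_k-\omega_{k+1}$ is the *signal* of the chain. A curve thus alternates $R$ times if the signal takes $R$ values of alternating sign along it.

Fix disjoint sets $I_+,I_-\subset\{1,\dots,\kappa\}$ of size $k+1$. We use two kinds of chains in $P_\delta$.

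*First kind.* For each $i$ and $i'=i\pm1$, take $F_0$ among the $G(i',l)$ and $F_1,\dots,F_{k+1}$ among the $G(i,l)$. The factors are $1,\dots,1,\frac12$.

*Second kind.* For each pair $(i,j)$ with $j\in3\mathbb Z_{360}$ and each sign, take $F_0=F(i,j\pm2)$, followed by the $G(i,j,l)$ with $l\in I_\pm$. The factors are $\theta_m=\varepsilon^{2m}$, with $\varepsilon$ to be chosen later.

Since $\kappa\ge2k+4$, we can arrange that no facet belongs to two chains. The cuts of one chain then leave the multipliers of the others unchanged.

Let $T(\eta)=2\min\{\eta,1-\eta\}$. For $f$ as in (M3), with $\alpha>0$ and $0\le\eta\le1$, the chain of the first kind for $(i,i')$ has signal

$$\sigma(f)=(\alpha/\kappa)\big(T^k(\eta)-\tfrac12\big). \tag{4.2}$$

Its sign alternates at consecutive multiples of $2^{-k}$.

### 4.3. The matrix

Let $b\in\mathbb R^\kappa$ equal $\pm1$ on $I_\pm$ and $0$ elsewhere. Define a linear map $\Phi$ by $(\Phi h)[x]=0$ and $(\Phi h)[y_{ij}]=\langle\nu_{j+90},x_i\rangle\,b$. Let $\hat A_L$ be the matrix for which the force on $P$, with $c=\hat A_Lu$, is

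$$f[v]=s\,c[v]-A_Ev+L^{1/3}\Phi h,\qquad f[h_i]=s\,c[h_i]-LA_Ch_i. \tag{4.3}$$

It is positive definite for large $L$. In the next lemma the force is that on $P$, while the multipliers are those of $P_\delta$.

**Lemma 4.3.** *If $L$ is large enough, then for every $c\neq0$ one of the following holds.*

(A) *The signal of a chain of the first kind takes $2^k$ values of alternating sign along $f$.*

(B) *For some chain of the second kind there is a compact interval on which $\lambda_{F_m}(f(s))>0$ for $m=1,\dots,k+1$. Moreover, $\lambda_{F_0}(f(s))>0$ at one end point, and $\lambda_{F_0}$ vanishes in a neighbourhood of $f(s)$ at the other.*

**Proof.** Otherwise there are counterexamples with $L\to\infty$ and $c\to\bar c$, where $|\bar c|=1$. Let $J=\{i\mid\bar c[h_i]\ne0\}$. There are two cases.

*Case 1.* $\bar c[v]\ne0$, and $J$ is contained in a pair of consecutive indices.

Let $\bar v,\bar f$ be the path and force of $(E,A_E,A_E^{-1}\bar c[v])$, and fix $s$. Replacing $h_i$ by $0$ is feasible, so $\langle f[h_i],h_i\rangle\ge0$. By (4.3),

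$$|h_i|=O(|c[h_i]|/L),\qquad |f[h_i]|=O(|c[h_i]|).$$

Testing against $(\bar v,0)$ gives $\langle f[v],\bar v-v\rangle\le\langle f[h],h\rangle=o(1)$. Hence $v\to\bar v$ and $f[v]\to\bar f$ by (2.3).

Since $\bar f[x]$ turns by more than $20^\circ$, it crosses the sector between $\nu_i$ and $\nu_{i+1}$ for some $i$ such that edges $i$ and $i+1$ of $D$ are disjoint from the edges indexed by $J$. Choose times at which it has the directions $\nu_i+m2^{-k}\nu_{i+1}$, $0\le m\le2^k$, in monotone order.

At these times $\bar x$ lies on edge $i$ or $i+1$, so $\rho_j(\bar x)>0$ for $j\in J$. For large $L$ the point $h_j$ is then interior to $\rho_j(x)C$, and $f[h_j]=0$. For $j\notin J$ we have $f[h_j]\to0$. Thus $f\to(\bar f,0)$ at the chosen times, and (4.2) gives (A), a contradiction.

*Case 2.* $\bar c[v]=0$, or $J$ contains the indices of two disjoint edges.

Put $u_i=A_C^{-1}c[h_i]$, with limit $\bar u_i$, and

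$$\tau_i(s)=\frac{s}{L\rho_i(x(s))}\in(0,\infty]\qquad(s>0).$$

When $\rho_i>0$, (4.3) shows that $h_i/\rho_i$ and $f[h_i]/(L\rho_i)$ are exactly the path and force of $(C,A_C,u_i)$ at time $\tau_i(s)$. For $i\in J$ let $\bar\tau_i=\max\{\tau\mid\tau\bar u_i\in C\}$. We claim that for some $i\in J$ and $\vartheta>0$, along a subsequence,

$$\limsup\tau_i(\vartheta L)\le\bar\tau_i. \tag{4.4}$$

If $i,i'\in J$ index disjoint edges, then $\max\{\rho_i,\rho_{i'}\}$ has a positive lower bound on $D$, and any small $\vartheta$ will do.

If $\bar c[v]=0$, choose $\vartheta$ with all $\vartheta\bar u_i$ interior to $C$. At $s=\vartheta L$ we have $f[v]=o(L)$ and $f[h_i]=LA_C(\vartheta u_i-h_i)$. Testing against the point $(0,(\vartheta u_i)_i)$ gives $h_i\to\vartheta\bar u_i$. As $h_i\in\rho_iC$, it follows that $\liminf\rho_i\ge\vartheta/\bar\tau_i$ for $i\in J$. This proves (4.4).

Fix this $i$. The $D$-component of the force of $(C,A_C,\bar u_i)$ turns by more than $20^\circ$. So there are $j\in3\mathbb Z_{360}$ and compact intervals $T_+,T_-\subset(\bar\tau_i,\infty)$ with the following property. On $T_\pm$ this component is nonzero, its argument stays between $j\pm\frac12$ and $j\pm\frac32$ degrees, and these two values are taken at the end points. On $T_\pm$ the $D$-component of the path then lies on edge $j\pm1$, where $\pm\langle\nu_{j+90},\cdot\rangle\ge\tan\frac12^\circ$.

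The function $\tau_i$ is continuous and tends to infinity with $s$. By (4.4), for large $L$ there are compact intervals $W_\pm\subset[\vartheta L,\infty)$ that $\tau_i$ maps onto $T_\pm$, taking end points to end points. On $W_\pm$ we have $\rho_i\ge\vartheta/\max T_\pm$. Since $u_i\to\bar u_i$, there is a $\zeta>0$, independent of large $L$, such that

$$\pm\langle\nu_{j+90},x_i\rangle\ge\zeta\quad\text{on }W_\pm .$$

By (M1), the facet $F(i,j\pm2)$ satisfies the end point conditions of (B) on $W_\pm$.

Let $l'$ index a least entry of $c[y_{ij}]$ among those in $I_+\cup I_-$. Choose the sign for which $l'\notin I_\pm$. For $l\in I_\pm$ and $s\in W_\pm$, (4.3) gives

$$f[y_{ij}]_l-f[y_{ij}]_{l'}\ge2\zeta L^{1/3}-O(1)>0,$$

because $A_Ev$ is bounded independently of $s$ and $L$. By (M2), (B) holds, again a contradiction. □

**Proof of Theorem 4.1.** Fix $L$ as in Lemma 4.3. Both alternatives persist, with the same times, under small changes of $c$. By compactness of the unit sphere there is therefore one $\varepsilon\in(0,1)$ such that every $c\ne0$ satisfies (A), or satisfies (B) with

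$$\varepsilon<\lambda_{F_m}<1/\varepsilon\qquad(m=1,\dots,k+1)$$

on the interval and with $\lambda_{F_0}>\varepsilon$ at one end point. Use this $\varepsilon$ in the chains of the second kind.

Under (B) we now have $\varepsilon^{2m+1}<\omega_m<\varepsilon^{2m-1}$. Consider a passage of $\mu_{m-1}$ between $0$ and a value above $\varepsilon^{2m-1}$. By (4.1), $\mu_m$ vanishes at both ends. At some intermediate time $\mu_{m-1}=\omega_m/2$, and then $\mu_m=\omega_m>\varepsilon^{2m+1}$. By induction, $\mu_k$ makes $2^k$ successive passages between $0$ and values above $\varepsilon^{2k+1}$. Since $0<\omega_{k+1}<\varepsilon^{2k+1}$, the signal changes sign in each passage. Thus along every force on $P$ some signal takes $2^k$ values of alternating sign.

Let $H$ be obtained from $P_\delta$ by making all the cuts. The number of chains is an absolute constant, so $H$ has $O(k)$ facets. As $\delta$ and the depths of the cuts tend to zero, $H$ tends to $P$ while its multipliers remain the same functions. By stability and compactness of the sphere, (i) and the bounds on the radii hold once $H$ is close enough to $P$.

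For (ii), let $B\varphi$ have $x$-component $\varphi$ and all other components zero. The directions $\nu_i+\eta\nu_{i\pm1}$, $0\le\eta\le1$, divide the circle into arcs of length $\pi/360$. A curve turning by more than $\beta$ crosses a part of length $\beta/2$ of one of these arcs. The derivative of the argument with respect to $\eta$ is at most $1$ in absolute value. Hence $\eta$ crosses an interval containing at least $\lfloor\beta2^{k-1}\rfloor$ multiples of $2^{-k}$, and (4.2) applies. □

## 5. The lower bound

We now place two copies of $H$ in one simplex. The first makes a section hard. The second, through polarity, makes the complementary projection hard.

**Theorem 5.1.** *There is a constant $c_0>0$ such that for every sufficiently large even $d$ there is a positive $p\in\mathbb R^{d+1}$ with $e^{\mathrm T}p=1$ for which the simplex*

$$\Sigma(p)=\{x\in\mathbb R^{d+1}\mid e^{\mathrm T}x=0,\ x\ge-p\}$$

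*is $2^{c_0d}$-hard.*

**Proof.** Write $d+1=2N+r$ with $N$ even and $r\in\{1,3\}$. Choose $k=\Theta(N)$ such that $H$ has fewer than $N$ facets. Allowing repetitions, write $H=\{x\mid\langle a_l,x\rangle\le1,\ l=1,\dots,N-1\}$, so that $|a_l|\le2$. If $H$ lies in the ball of radius $R_0=O(k)$, then the inequality $\langle a_N,x\rangle\le1$ with

$$a_N=-\frac1{2NR_0}\sum_{l<N}a_l$$

is redundant. Let $\hat p$ be the probability vector proportional to $(1,\dots,1,2NR_0)$. Then $\sum_l\hat p_la_l=0$. Put

$$p=\tfrac13(\hat p,\hat p,e/r)\in\mathbb R^N\times\mathbb R^N\times\mathbb R^r,\qquad \alpha=1/\min_lp_l=O(N^2).$$

We use the inner product $\sum_lp_l\xi_l\xi_l'$ and work in the hyperplane orthogonal to $e$. There the body $\Delta=\{\xi\mid\xi\le e\}$ is mapped onto $\Sigma(p)$ by $\xi\mapsto(-p_l\xi_l)_l$. Its vertices are the points $e-e(l)/p_l$, whence

$$\Delta^\circ=-\Delta,\qquad-\Delta\subset\alpha\Delta. \tag{5.1}$$

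Let $U\subset\mathbb R^N$ consist of the vectors $(\langle a_l,x\rangle)_l$. It lies in the hyperplane $\hat p^{\mathrm T}\xi=0$. Let $U'$ be its orthogonal complement in that hyperplane for the weights $\hat p$, and let $U''=\{\xi\in\mathbb R^r\mid e^{\mathrm T}\xi=0\}$. The vectors $(1,1,1)$, $(1,-3,2)$ and $(-5,1,4)$ are mutually orthogonal. So

$$V=(U\times U'\times U'')+\mathbb R\,(e,-3e,2e),\qquad V^\perp=(U'\times U\times0)+\mathbb R\,(-5e,e,4e)$$

are orthogonal complements, and both have even dimension.

Let $K$ be either $\Delta\cap V$ or $\Delta\cap V^\perp$. Use coordinates $(x,y)$, where $x$ parametrizes $U$ and $y$ collects the other coordinates, including the coefficient $\eta$ of the last spanning vector. The only constraints involving $x$ say that $\langle a_l,x\rangle\le1-\eta$ for all $l$. Averaging the constraints of the third block gives $2\eta\le1$ or $4\eta\le1$, respectively. Hence the section $y=0$ of $K$ is $H$, and every nonempty fibre over a point $y$ is $(1-\eta)H$ with $1-\eta\ge\frac12$.

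The $y$-space has even dimension; split it into planes arbitrarily. The inclusion in (5.1) passes to sections and projections. So each plane body $Q$ in Lemma 3.5 satisfies

$$Q\cap(-Q)\subset Q\subset\alpha\,(Q\cap(-Q)).$$

By John's theorem [7], a plane convex body symmetric about the origin lies between a centred ellipse and $\sqrt2$ times that ellipse. Thus $Q$ is $1/(\alpha\sqrt2)$-round.

Put $\beta=1/(2\alpha)$ and $R=\lfloor\beta2^{k-1}\rfloor$. For large $d$ we have $\beta\le\pi/360$. By Theorem 4.1 and Lemma 3.5, there is a positive definite matrix for which the $x$-component of every force on $K$ alternates $R$ times.

This component is normal to $(1-\eta)H$ at $x$. So $x/(1-\eta)$ lies in two disjoint facets of $H$ in turn. At any three consecutive ones of the $R$ times, one of the affine functions $1-\eta-\langle a_l,x\rangle$ is zero, positive and zero. A piece of the path therefore contains at most two of these times, and $K$ is $R/2$-hard.

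By (5.1), the orthogonal projection of $\Delta$ on $V^\perp$ is the polar within $V^\perp$ of $-(\Delta\cap V^\perp)$. By Lemma 3.1 it is $R/2$-hard. Lemma 3.3 now shows that $\Delta$ is $R/2$-hard. Finally, $R=2^{\Omega(d)}$. □

It remains to return to problem (1.1). We rescale the path so that the starting point becomes the direction of a ray. Von Stengel, van den Elzen and Talman [14] use a related substitution to turn a starting strategy into a covering vector.

**Theorem 5.2.** *There is a constant $c_1>0$ such that the following holds for all sufficiently large $n$.*

(i) *If $n$ is odd, there is a positive definite $M$ such that* LCP$(-e,M)$ *has a positive solution $z^*$, and $\ell(z^0,a)\ge2^{c_1n}$ for every $z^0\ge0$ that is not a multiple of $z^*$ and every $a>e^{\mathrm T}z^0$.*

(ii) *If $n$ is even, there are a positive definite $M$ and a vector $q$ such that the solution $z^*$ is interior to $\Delta_1$, and $\ell(z^0,1)\ge2^{c_1n}$ for every $z^0\ge0$ with $e^{\mathrm T}z^0<1$ and $z^0\neq z^*$.*

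**Proof.** (i) Apply Theorem 5.1 with $d=n-1$, and let $A$ be a matrix witnessing the hardness of $\Sigma(p)$. Let $\Pi=I-pe^{\mathrm T}$ be the projection along $p$ on the hyperplane $e^{\mathrm T}x=0$, and put

$$M=\Pi^{\mathrm T}A\Pi+ee^{\mathrm T}.$$

This matrix is positive definite and $Mp=e$, so $z^*=p$. Put $u=-\Pi z^0$, which is nonzero by assumption.

For $0\le t\le1$ write $z(t)=(1-t)z^0+v(t)$ with $v(t)\in t\Delta_a$, and let $m(t)=e^{\mathrm T}v(t)$. Then $m(0)=0$. Also $m(1)>0$, because $g(0)=e$ shows that the origin is not stationary on $\Delta_a$. Let $t_0$ be the last zero of $m$. On $(t_0,1]$ define

$$s=\frac{1-t}{m},\qquad x=\frac vm-p\in\Sigma(p).$$

Then $\Pi z=m(x-su)$. For every $x'\in\Sigma(p)$ the point $z+m(x'-x)$ lies in $\mathscr H(t)$. Stationarity of $z$ gives

$$0\ge g(z)^{\mathrm T}(x'-x)=m\,\langle A(su-x),x'-x\rangle .$$

So $x$ is the path of $(\Sigma(p),A,u)$ at time $s$. The function $s$ is continuous on $(t_0,1]$ and takes every value in $[0,\infty)$.

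Where $z$ is affine in $t$, so is $m(1,s,x)=(m,1-t,v-mp)$, and the points $(s,x)$ lie on a line. Hence $z(t)$ has at least $2^{c_0d}$ pieces on $[0,1]$. At most one piece follows the arrival at $z^*$, so $\ell(z^0,a)\ge2^{c_0d}-1$.

(ii) Apply Theorem 5.1 with $d=n$, and put $z^*=(p_1,\dots,p_n)$. The body $\Delta_1-z^*$ is linearly isomorphic to $\Sigma(p)$. Let $M$ witness its hardness and put $q=-Mz^*$. For $0<t\le1$ write $z(t)=(1-t)z^0+t(z^*+x)$ and $s=(1-t)/t$. Then $g(z)=tM(su-x)$ with $u=z^*-z^0\neq0$. So $x$ is the path of $(\Delta_1-z^*,M,u)$ at time $s$, and the count is as in (i). □

By stability and compactness, the bound in Theorem 5.1 survives small changes of $p$ and of the matrix. The data in Theorem 5.2 can therefore be taken rational. The proof gives no polynomial bound on their encoding length, and we leave open whether one can be achieved.

## 6. Some examples

The three examples below describe short paths. The first shows that the exceptional set in Theorem 5.2(i) cannot be reduced to $z^*$, even for a single $a>e^{\mathrm T}z^*$. The second shows that Theorem 5.2(ii) cannot hold for all $a$ at once. The third concerns symmetric matrices.

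**Example 6.1.** Let $n$ be odd, $z^*>0$ and $a>e^{\mathrm T}z^*$, and put $K=\Delta_a-z^*$. The map $x\mapsto x-\operatorname{proj}_K(x+Mx)$ differs from the identity by a bounded map, so it has degree $1$ on large balls. Near the origin it equals $-Mx$, which has local degree $(-1)^n=-1$. It therefore has a zero $x\ne0$, that is, a point $x\in K$ with $Mx\in N_K(x)$.

Take $z^0=z^*-\varepsilon x$ with $\varepsilon>0$ small. At the point $(1-t)z^0+t(z^*+x)$ the value of $g$ is $(\varepsilon(1-t)-t)Mx$. This point is thus stationary on $\mathscr H(t)$ until it reaches $z^*$, at $t=\varepsilon/(1+\varepsilon)$. Hence $\ell(z^0,a)=1$.

**Example 6.2.** Let $n$ be arbitrary and $z^*\ne0$. Take $z^0\ne z^*$ on the last piece of the path from the origin, which is Lemke's path, and put $a=e^{\mathrm T}z^*$. For $0\le t\le1$ the point $z=(1-t)z^0+tz^*$ is stationary on $\Delta_{e^{\mathrm T}z}$ and belongs to the subset $\mathscr H(t)$. Again $\ell(z^0,a)=1$.

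**Example 6.3.** Let $M$ be symmetric and $a>e^{\mathrm T}z^*$. Suppose $z^*+w^*>0$, where $w^*=Mz^*+q$, and let $z^*$ have $r$ positive components. We show that every neighbourhood of $z^*$ contains a nonempty open set of starting points with $\ell(z^0,a)\le r+1$.

Use the inner product $x^{\mathrm T}My$, and write $N(F)$ for the normal cone of a face $F$ of $\Delta_a$. Put $z(t)=(1-t)z^0+ty$, $s=(1-t)/t$ and $d_0=-M^{-1}w^*$. Then $y$ is the projection on $\Delta_a$ of

$$z^*+(1+s)d_0+s(z^*-z^0). \tag{6.1}$$

The point $y_0=z^*$ is relatively interior to an $r$-dimensional face $F_0$, and $d_0$ is relatively interior to $N(F_0)$. For $i=1,\dots,r$, let $y_i$ be a point of the relative boundary of $F_{i-1}$ nearest to $y_{i-1}$. An inscribed ball touches the boundary there. So $y_i$ is relatively interior to a facet $F_i$ of $F_{i-1}$, with outer normal $d_i=y_i-y_{i-1}$.

Take $z^0=z^*-\sum_{j=1}^r\varepsilon^jd_j$ with $\varepsilon>0$ small. Let $\varepsilon^{-i}<s\le\varepsilon^{-i-1}$, where the range begins at $0$ for $i=0$ and is unbounded for $i=r$. The point (6.1) is the sum of

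$$y_i+s\sum_{j>i}\varepsilon^jd_j\qquad\text{and}\qquad(1+s)d_0+\sum_{j=1}^{i}(s\varepsilon^j-1)d_j .$$

In the second vector the coefficients are positive, and each is at most $\varepsilon$ times its predecessor. So this vector is relatively interior to $N(F_i)$. The first vector is relatively interior to $F_i$, except at the right end of the range, where it is relatively interior to $F_{i+1}$.

The ray (6.1) therefore passes through the $r+1$ cells $F_i+N(F_i)$, crossing their common facets at relatively interior points, and its direction is interior to $N(F_r)$. The same cells cover the ray for all nearby $z^0$. The projection is affine on each cell and $z(1)=z^*$, so $\ell(z^0,a)\le r+1$ for all nearby $z^0\ge0$.
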